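# Low-Degree Hamiltonian Trajectories and Sampling with Polylogarithmically Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) is cheap to implement when its trajectories are close to polynomials of low degree. Lee, Song and Vempala proved that this happens for sums of analytic functions of incoherent linear forms, and asked which densities $e^{-f}$ can be sampled without polynomial dependence on the dimension. We show that a typical trajectory is never much harder to follow than a straight line. If $\nabla f$ is Lipschitz and its restriction to a random line is close to a polynomial of degree $D$, then the trajectory of a random point can be computed, for the same length of time, with $\widetilde O(D)$ gradient evaluations. This needs no structure, no convexity and no derivative of $f$ beyond the second.

For strongly logconcave densities with condition number $\kappa$, we obtain samplers that use $\widetilde O(D\sqrt\kappa)$ gradients from a warm start and $\widetilde O(D^2\kappa)$ from the minimizer. The dependence on the dimension and on the inverse total variation error is *polylogarithmic*. In particular, binary and multiclass logistic posteriors with an *arbitrary* design matrix need only $\widetilde O(\sqrt\kappa)$ gradients from a warm start. The proofs combine (1) a self-correction argument borrowed from low-degree testing and (2) a method of majorants in $L^2$ of the invariant measure.

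## 1 Introduction

How many evaluations of $\nabla f$ are needed to sample from a density $\pi\propto e^{-f}$ on $\mathbb R^d$? The standard setting is $m_2I\preceq\nabla^2f\preceq M_2I$, with condition number $\kappa=M_2/m_2$. Minimizing such a function takes $\widetilde O(\sqrt\kappa)$ gradients in any dimension, and so does sampling when $f$ is quadratic. One would like the same bound for the non-Gaussian densities of statistics and physics.

**Hamiltonian Monte Carlo.** An HMC step draws a velocity $v\sim N(0,I)$ and follows Newton's equation
$$x'(t)=v(t),\qquad v'(t)=-\nabla f(x(t)).\tag{1}$$
This flow preserves $\mu=\pi\otimes N(0,I)$. With exact integration and random durations, HMC relaxes in time $O(1/\sqrt{m_2})$, independently of $d$ [LW22]. The dimension enters through the cost of solving (1). Lee, Song and Vempala showed that this cost is nearly the size of a piecewise polynomial approximating the solution, and bounded that size for one family.

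**Theorem 1.1 ([LSV18], informal).** *Let $f(x)=\sum_{i=1}^n\phi_i(a_i^\top x)+\frac{m_2}2|x|^2$ have condition number $\kappa$, where the $\phi_i'$ satisfy Cauchy estimates with constant parameters. Let $A$ have rows $a_i^\top$ and let $\tau=\|AA^\top\|_{\infty\to\infty}$. Then $\widetilde O(\kappa^{1.5}+\tau/m_2)$ gradients suffice to sample from $\pi$ in Wasserstein distance.*

The proof controls the trajectory in an $\ell_\infty$ norm. It needs both the form of $f$ and the incoherence parameter $\tau$, which can be of order $\sqrt n\,\|A\|_{\rm op}^2$.

Table 1 lists later progress. For general well-conditioned functions, the exponent of $d$ was recently brought down to zero [OAI26]; see [GYH+26] for an extension beyond logconcavity. That result counts queries only, and the known general bounds remain larger than every power of $\log d$; see [ZS26], which also studies lower bounds. It leaves open what HMC itself can do:

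*Is there a property of the gradient alone, independent of any representation of $f$, under which HMC needs only polylogarithmically many evaluations?*

| method | additional assumption | gradients | start | reference |
|---|---|---|---|---|
| collocation HMC | as in Theorem 1.1 | $\kappa^{1.5}+\tau/m_2$ | cold | [LSV18] |
| randomized midpoint | none | $\kappa^{7/6}d^{1/6}+\kappa d^{1/3}$ | cold | [SL19] |
| leapfrog HMC | third derivative bound | $d^{1/4}$ for fixed $\kappa$ | cold | [CG23, ZAC26] |
| smoothed Picard HMC | none | $\kappa^2+\kappa^{7/6}d^{1/6}$ | cold | [CCLZ26a] |
| proximal bouncy particle | none | $\kappa^{1/2}d^{1/4}$ | warm | [CCLZ26b] |
| unrestricted computation | none | $d^{o(1)}$ for $\kappa=2$ | cold | [OAI26] |
| collocation HMC | degree $D$ on random lines | $D\sqrt\kappa$ | warm | this paper |
| collocation HMC | degree $D$ on random lines | $D^2\kappa$ | cold | this paper |

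*Table 1. Logarithmic factors and the dependence on the error are omitted.*

### 1.1 Results

Throughout, $f\in C^2(\mathbb R^d)$, the function $e^{-f}$ is integrable, and $M_2$ is any upper bound on $\|\nabla^2f\|_{\rm op}$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tensor. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. Algorithms use real arithmetic.

**Definition 1.2.** The gradient has *degree $D\ge1$ on random lines, with error $\delta$*, if there are polynomials $q_{x,v}:\mathbb R\to\mathbb R^d$ of degree at most $D$ such that
$$\mathbf E_{(x,v)\sim\mu}\,|\nabla f(x+tv)-q_{x,v}(t)|^2\le\delta^2M_2\qquad\text{for all }|t|\le1/\sqrt{M_2}.$$

The condition is one-dimensional, invariant under rotations, and required only on average. A distribution is *$\beta$-warm* if it is bounded by $\beta\pi$.

**Theorem 1.3 (Informal version of Theorems 6.1 and 6.2).** *Let $m_2I\preceq\nabla^2f\preceq M_2I$. Suppose that $\nabla f$ has degree $D$ on random lines, with error a sufficiently small inverse polynomial in $d,\kappa,D,\beta,1/\epsilon$. Then we can sample from $\pi$ within total variation distance $\epsilon$ using*

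1. *$\widetilde O(D\sqrt\kappa)$ expected evaluations of $\nabla f$ from a $\beta$-warm start, or*
2. *$\widetilde O(D^2\kappa)$ evaluations from the minimizer of $f$.*

*Here $\widetilde O$ hides powers of $\log(d\kappa D\beta/\epsilon)$. The remaining work is $\widetilde O(d)$ per evaluation.*

Theorem 6.1 also covers non-logconcave densities that satisfy a Poincaré inequality.

The degree is logarithmic when $f$ has Cauchy estimates in any seminorm in which a Gaussian vector is short.

**Corollary 1.4 (Analytic functions).** *Let $m_2I\preceq\nabla^2f\preceq M_2I$. Suppose that, for some seminorm $\|\cdot\|_*$,*
$$|D^j\nabla f(x)[v,\dots,v]|\le M\,j!\,\|v\|_*^{\,j}\qquad\text{for all }x,v\text{ and }j\ge2.\tag{2}$$
*Let $w=\mathbf E_{v\sim N(0,I)}\|v\|_*$ and $\kappa'=\kappa+w^2/m_2$. Then $\widetilde O(\sqrt{\kappa'})$ gradients suffice from a warm start and $\widetilde O(\kappa')$ from the minimizer. The constant $M$ enters only through $\log(2+M/\sqrt{M_2})$.*

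The algorithm does not need to know the seminorm. Since $M$ appears only inside a logarithm,, very crude estimates are enough to apply the corollary.

**Corollary 1.5 (Logistic regression).** *Consider the posterior of binary or multiclass logistic regression with any design matrix $A$ and prior $N(0,I/m_2)$. Let $\kappa=1+\|A\|_{\rm op}^2/m_2$. It can be sampled with $\widetilde O(\sqrt\kappa)$ gradients from a warm start and $\widetilde O(\kappa)$ from the mode.*

Compared with Theorem 1.1, the structural and incoherence assumptions are gone, and the guarantee is in total variation. The exponent of $\kappa$ drops from $3/2$ to $1$ for the first sample, and to $1/2$ from a warm start. For comparison, Gaussians need $\widetilde\Omega(\min(\sqrt\kappa,d))$ queries from a cold start [CdL+23]. We do not obtain $\sqrt\kappa$ for the first sample, and we prove nothing new when the only assumption is a bounded Hessian.

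These results come from a theorem about the ODE, which does not need convexity.

**Theorem 1.6 (Trajectories are as easy as lines).** *Suppose that $\nabla f$ has degree $D$ on random lines with error $\delta\le1/e$. Let $(x(0),v(0))\sim\mu$ and $t=1/\sqrt{M_2}$. Using $O(D\log^{3.5}(1/\delta))$ evaluations of $\nabla f$, we can find $(\hat x,\hat v)$ such that*
$$\mathbf E\Big[\sqrt{M_2}\,|\hat x-x(t)|+|\hat v-v(t)|\Big]=O(dD\,\delta^{1/3}).$$

**Remark 1.7.** Low degree depends on the initial condition being random. The function $f(x)=\frac12|x|^2+\frac14\cos x_1$ satisfies (2) with $M,w=O(1)$. Start at $x=0$, $v=\sqrt d\,e_1$, which has the typical kinetic energy. Then $x_1''+x_1=\frac14\sin x_1$ oscillates $\Omega(\sqrt d)$ times in unit time. Any accurate piecewise polynomial approximation of $x''$ therefore has size $\Omega(\sqrt d)$.

### 1.2 HMC with long trajectories

The accelerated sampler is randomized HMC [BS17] with one change. Its trajectories are so long that errors may grow by a factor $e^{\Omega(\sqrt\kappa)}$, so we cannot follow them pathwise. We instead add a tiny random displacement between integration steps. This hides each local error in total variation before the error can grow.

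**Algorithm 1.** $\mathrm{HMC}(x,N,T,\lambda,\sigma)$

1. Draw $v\sim N(0,I)$.
2. Repeat until step (c) has refreshed the velocity $N$ times:
   - (a) Add to $(x,v)$ a uniform point of the ball of radius $\sigma$ in $\mathbb R^{2d}$.
   - (b) Draw $t$ from the exponential distribution of rate $\lambda+1/T$. Set $(x,v)\leftarrow\mathrm{Collocation}(x,v,t)$.
   - (c) With probability $1/(1+\lambda T)$, replace $v$ by a fresh Gaussian.
3. Perform (a) once more and return $x$.

### 1.3 Techniques

**Self-correction.** A polynomial's value at $0$ is a fixed linear combination of its values at equally spaced points. We apply this identity along a random line and average over the direction. The result is a vector field $F$ close to $\nabla f$ in $L^2(\pi)$. This is the self-corrector of low-degree testing [RS96], which has also been used over the reals [ABF+23], and it is a classical construction in approximation theory.

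Because $F$ is a combination of Gaussian convolutions of a Lipschitz map, all its derivatives obey dimension-free bounds at every point. Thus a crude average-case hypothesis turns into strong pointwise regularity. The algorithm never evaluates $F$.

**Majorants in $L^2$.** Each time derivative along (1) introduces a factor $v$ or $\nabla f$, typically of length $\sqrt d$. Under $\mu$, these factors combine into divergences, whose $L^2$ norms have no dimension factor. This gives a recursion of Cauchy–Kowalevski type. Since the flow of $F$ need not preserve $\mu$, we run the recursion on nested sets where $F-\nabla f$ is bounded.

**Closest earlier work.** Our tensor norm extends the third-derivative condition of Chen and Gatmiry [CG23]. Chen, Chewi, Lu and Zhang [CCLZ26a] bound it at all orders for the potential of $\pi*N(0,\eta I)$. They deduce that polylogarithmically many nodes make the quadrature error for that smoothed potential negligible, which is the closest precedent for Theorem 3.1. Their sampler must estimate the smoothed gradient, and the error of that estimate costs $d^{1/6}$. Our theorem concerns the original flow, and its smooth field only has to agree with $\nabla f$ on average.

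The gap estimate in Section 5 adapts the test-function argument of hypocoercivity [DMS15, LW22]. The contraction in Section 4.3 is a discrete form of the argument of Chen and Vempala [CV19].

**Outline of paper.** Section 2 constructs the smooth field, and Section 3 proves the degree bound. Section 4 analyzes the ODE solver. Section 5 bounds the mixing time, and Section 6 proves the sampling theorems. Appendix A proves the corollaries and gives more examples.

## 2 From Random Lines to Smooth Fields

For a smooth vector field $F$, let
$$|D^jF(x)|_\otimes=\sup_{|u|=1}|D^j(u^\top F)(x)|.$$

**Definition 2.1.** The function $f$ has *bandwidth $\omega$ with error $\delta$* if $\omega\ge\sqrt{M_2}$ and there is a smooth $F:\mathbb R^d\to\mathbb R^d$ such that

1. $|D^jF(x)|_\otimes\le j!\,\omega^{j+1}$ for all $x$ and all $j\ge1$;
2. $\|F-\nabla f\|\le\delta\omega$.

**Lemma 2.2 (Self-correction).** *If $\nabla f$ has degree $D$ on random lines with error $\delta$, then $f$ has bandwidth $\omega=2D\sqrt{M_2}$ with error $\delta$.*

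*Proof.* For $|i|\le D$ put
$$t_i=\frac i{D\sqrt{M_2}},\qquad\alpha_i=(-1)^i\binom{2D}{D+i}\Big/\binom{2D}D.$$
Then $\alpha_0=1$ and $\sum_i|\alpha_i|=4^D/\binom{2D}D\le2\sqrt D$. Also, $\sum_i\alpha_iq(t_i)=0$ for every polynomial $q$ of degree less than $2D$. Define
$$F(x)=-\sum_{i\ne0}\alpha_i\,\mathbf E_v\nabla f(x+t_iv).$$
We have
$$\nabla f(x)-F(x)=\mathbf E_v\sum_i\alpha_i\big(\nabla f(x+t_iv)-q_{x,v}(t_i)\big).$$
By Jensen's and Minkowski's inequalities, $\|F-\nabla f\|\le2\sqrt D\,\delta\sqrt{M_2}\le\delta\omega$.

For the derivatives, fix a unit vector $u$ and let $\psi=u^\top\nabla f$, so that $|\nabla\psi|\le M_2$. Let $H_k(v)$ be the $k$-th Hermite tensor. Gaussian integration by parts gives
$$D^j\,\mathbf E_v\psi(x+tv)=t^{1-j}\,\mathbf E_v\big[\nabla\psi(x+tv)\otimes H_{j-1}(v)\big].$$
Bessel's inequality says that $|\mathbf E[gH_k]|^2\le k!\,\mathbf Eg^2$ for scalar $g$. Summing over the coordinates of $\nabla\psi$ bounds the norm of the last display by $|t|^{1-j}\sqrt{(j-1)!}\,M_2$. Since $|t_i|\ge1/\omega$ for $i\ne0$,
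$$|D^jF(x)|_\otimes\le2\sqrt D\,M_2\sqrt{(j-1)!}\;\omega^{j-1}\le j!\,\omega^{j+1}.\qquad\square$$

The rest of the paper uses only the bandwidth. Replacing $f(x)$ by $f(x/\omega)$ makes the bandwidth $1$ and leaves $\delta$ unchanged. **In Sections 3–5 we assume $\omega=1$**, so that $M_2\le1$. We take $0<\delta\le1/e$ and set
$$p=\lceil\log(1/\delta)\rceil,\qquad K=p+2,\qquad\Omega=8K^{3/2},\qquad h=1/\Omega.\tag{3}$$

## 3 Existence of Low-Degree Solutions

For an initial condition $z=(x,v)$ of (1), let
$$R(z)=\inf_{\deg q<p}\ \max_{0\le t\le h}|x''(t)-q(t)|.$$

**Theorem 3.1 (Low-degree approximation).** $\mathbf E_{z\sim\mu}R(z)=O(d\sqrt\delta)$.

### 3.1 A dimension-free bound for time derivatives

Differentiation along (1) is the operator $\mathcal L=v\cdot\nabla_x-\nabla f\cdot\nabla_v$. The adjoints of the two gradients in $L^2(\mu)$ are
$$\nabla_x^*W=\nabla f\cdot W-\operatorname{div}_xW,\qquad\nabla_v^*W=v\cdot W-\operatorname{div}_vW.$$

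We use two standard facts. First, for a smooth compactly supported field $W(x)$, two integrations by parts give
$$\mathbf E_\pi(\nabla_x^*W)^2=\mathbf E_\pi\big[W^\top\nabla^2f\,W+\operatorname{tr}\big((DW)^2\big)\big].\tag{4}$$
The same identity holds for $\nabla_v^*$ and polynomial fields, with $I$ in place of $\nabla^2f$. Second, if $G$ is a polynomial of degree at most $k$ in $v$, its Hermite expansion gives
$$\mathbf E_v|\nabla_vG|^2\le k\,\mathbf E_v|G|^2.\tag{5}$$

**Lemma 3.2.** *Let $G(x,v)$ be a tensor-valued polynomial of degree at most $k$ in $v$, with coefficients locally Lipschitz in $x$. Then*
$$\|\mathcal LG\|\le2\sqrt{k+1}\,\|\nabla_xG\|+\sqrt k\,\|G\|$$
*whenever $\|G\|$ and $\|\nabla_xG\|$ are finite.*

*Proof.* First let the coefficients be smooth and compactly supported. The mixed derivatives cancel in the identity
$$\mathcal LG=\nabla_v^*\nabla_xG-\nabla_x^*\nabla_vG.$$
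Apply (4) to each component, bound $\operatorname{tr}((DW)^2)$ by $|DW|^2$, and use (5). This gives
$$\|\nabla_v^*\nabla_xG\|^2\le(k+1)\|\nabla_xG\|^2,\qquad\|\nabla_x^*\nabla_vG\|^2\le k\|G\|^2+k\|\nabla_xG\|^2,$$
and the claim follows.

Mollification extends the claim to Lipschitz coefficients with compact support. In general, multiply by cutoffs in $x$ that equal $1$ on growing balls and whose gradients tend uniformly to zero. Then apply Fatou's lemma. $\square$

Taking $G=v$ gives $\|\nabla f\|\le\sqrt d$, which we use below.

### 3.2 The method of majorants

Let $\xi=F-\nabla f$. This field is $2$-Lipschitz, and $\|\xi\|\le\delta$. Define
$$\widetilde{\mathcal L}=v\cdot\nabla_x-F\cdot\nabla_v=\mathcal L-\xi\cdot\nabla_v,\qquad g_1=v,\qquad g_{k+1}=\widetilde{\mathcal L}g_k.$$
Each $g_k$ is smooth and has degree at most $k$ in $v$. Note that $g_2=-F$.

**Lemma 3.3.** *Let $B=\{x:|\xi(x)|\le1\}$. For $1\le k\le K$, we have $\|\mathbf 1_Bg_k\|\le\sqrt d\,\Omega^{k-1}$.*

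*Proof.* Let $B_k=\{|\xi|\le K+1-k\}$, so that $B_1\supseteq\dots\supseteq B_K=B$. Put $A_{k,j}=\|\mathbf 1_{B_k}D_x^jg_k\|$. We prove by induction on $k$ that
$$A_{k,j}\le\sqrt d\,\Omega^{k-1}(2K)^j\qquad\text{whenever }k+j\le K.\tag{6}$$
For $k=1$ this holds because $g_1=v$.

Suppose $k+1+j\le K$, and let $G=D_x^jg_k$. The Leibniz rule gives
$$D_x^jg_{k+1}=\mathcal LG-\xi\cdot\nabla_vG-\sum_{\emptyset\ne S\subseteq[j]}\ \sum_{i=1}^dD_x^SF_i\otimes\partial_{v_i}D_x^{[j]\setminus S}g_k,\tag{7}$$
where $D_x^S$ differentiates in the tensor slots belonging to $S$. We bound the three terms on $B_{k+1}$.

*The first term.* Let $\chi=\min\{1,(K+1-k-|\xi|)_+\}$. This function is $2$-Lipschitz, equals $1$ on $B_{k+1}$, and vanishes outside $B_k$. Its gradient vanishes almost everywhere on $B_{k+1}$, so $\mathcal LG=\mathcal L(\chi G)$ almost everywhere there. By Lemma 3.2,
$$\|\mathbf 1_{B_{k+1}}\mathcal LG\|\le2\sqrt K\,(A_{k,j+1}+2A_{k,j})+\sqrt K\,A_{k,j}.$$

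*The second term.* On $B_{k+1}$ we have $|\xi|\le K$. Applying (5) for each fixed $x$ bounds this term by $K\sqrt K\,A_{k,j}$.

*The third term.* Fix $S$ with $|S|=l$, and fix all tensor indices outside $S$. What remains is $D^l(u^\top F)$, evaluated with $u$ equal to the $v$-gradient of one entry of $D_x^{j-l}g_k$. Its Frobenius norm is at most $l!\,|u|$. Summing squares over the remaining indices and using (5), we see that $S$ contributes at most $l!\sqrt K\,A_{k,j-l}$. There are $\binom jl$ such sets, and $\binom jl\,l!\le K^l$.

Together,
$$A_{k+1,j}\le\sqrt K\Big(2A_{k,j+1}+(K+5)A_{k,j}+\sum_{l=1}^jK^lA_{k,j-l}\Big).$$
By (6), the right side is at most $\sqrt K\,(5K+6)\sqrt d\,\Omega^{k-1}(2K)^j$. Since $5K+6\le8K$, the induction closes. $\square$

### 3.3 Proof of Theorem 3.1

Let $z(t)$ solve (1) with $z(0)\sim\mu$, so that $z(t)\sim\mu$ for all $t$. Let $Y=\max_{t\le h}|\xi(x(t))|$. Since $\xi$ is $2$-Lipschitz,
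$$\mathbf EY^2\le\mathbf E\Big[|\xi(x(0))|^2+4\int_0^h|\xi(x(t))|\,|v(t)|\,dt\Big]\le\delta^2+4h\delta\sqrt d\le2\delta\sqrt d.\tag{8}$$

Put $y_k(t)=g_k(z(t))$ and $\rho_k(t)=(\xi\cdot\nabla_vg_k)(z(t))$. Then
$$y_k'=y_{k+1}+\rho_k,\qquad x''(t)=y_2(t)+\xi(x(t)).$$
Take $q(t)=\sum_{i<p}y_{i+2}(0)\,t^i/i!$. Differentiating $\sum_{i<p}y_{i+2}(s)(t-s)^i/i!$ in $s$ and integrating over $[0,t]$ gives
$$y_2(t)-q(t)=\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}\,y_K(s)\,ds+\sum_{i<p}\int_0^t\frac{(t-s)^i}{i!}\,\rho_{i+2}(s)\,ds.$$

On the event $Y\le1$, the trajectory stays in $B$. By Cauchy–Schwarz, (5) and Lemma 3.3,
$$\mathbf E\big[\mathbf 1_{Y\le1}|y_K(s)|\big]\le\sqrt d\,\Omega^{p+1},\qquad\mathbf E\big[\mathbf 1_{Y\le1}|\rho_{i+2}(s)|\big]\le\delta\sqrt{Kd}\;\Omega^{i+1}.$$
Bounding $t-s$ by $h-s$ and using $h\Omega=1$, we get
$$\mathbf E[\mathbf 1_{Y\le1}R]\le\mathbf EY+\sqrt d\,\frac\Omega{p!}+2\delta\sqrt{Kd}=O(d\sqrt\delta).$$
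The last step uses (3) and (8).

On the complementary event, use the constant polynomial $x''(0)$. It gives $R\le\int_0^h|v(t)|\,dt$, so $\|R\|\le\sqrt d$. By (8),
$$\mathbf E[\mathbf 1_{Y>1}R]\le\sqrt d\,\Pr[Y>1]^{1/2}=O(d\sqrt\delta).\qquad\square$$

## 4 ODE Solver

### 4.1 Collocation method

We use collocation as in [LSV18], with Gauss–Legendre nodes $c_1,\dots,c_p\in(0,1)$ and quadrature weights $\gamma_1,\dots,\gamma_p$. The weights are positive, they sum to $1$, and the rule is exact in degree at most $2p-1$.

For $Y=(Y_1,\dots,Y_p)$ with $Y_j\in\mathbb R^d$, let $\mathcal IY$ be the polynomial of degree less than $p$ with value $Y_j$ at $c_j$. Exactness gives
$$\int_0^1|\mathcal IY(s)|^2\,ds=|Y|_\gamma^2:=\sum_j\gamma_j|Y_j|^2\le\max_j|Y_j|^2.\tag{9}$$

**Algorithm 2.** $\mathrm{Collocation}(x,v,t)$

1. Set $X_j=x+tc_jv$ for $j\in[p]$.
2. Repeat $p$ times, updating all $j$ together:
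$$X_j\leftarrow x+tc_jv-t^2\int_0^{c_j}(c_j-s)\,\mathcal I[\nabla f(X)](s)\,ds.$$
3. Return
$$\Big(x+tv-t^2\int_0^1(1-s)\,\mathcal I[\nabla f(X)](s)\,ds,\quad v-t\int_0^1\mathcal I[\nabla f(X)](s)\,ds\Big).$$

The integrals are precomputed linear combinations of gradients. A call uses $p(p+1)$ gradients and $O(dp^3)$ further operations.

For $t\le h$, (9) shows that the update in step 2 is a $t^2$-contraction in the norm $\max_j|X_j|$. We distinguish three maps:

- $\widehat\Psi_t$ is the output of Algorithm 2.
- $\Psi_t$ is the result of step 3 at the exact fixed point of step 2.
- $\Phi_t$ is the flow of (1).

### 4.2 Error bounds

**Lemma 4.1.** *For $t\le h$ and every $z=(x,v)$,*
$$|\widehat\Psi_t(z)-\Psi_t(z)|\le\delta\,(|\nabla f(x)|+|v|),\qquad|\Psi_t(z)-\Phi_t(z)|\le R(z).$$
*In particular, $\mathbf E_\mu|\widehat\Psi_t-\Phi_t|=O(d\sqrt\delta)$.*

*Proof.* The first update moves the nodes by at most $t^2(|\nabla f(x)|+t|v|)$. After $p$ updates, their distance from the fixed point is at most $2t^{2p}$ times this amount. Step 3 has Lipschitz constant at most $t+t^2$ in the nodes. Since $t\le1/8$ and $e^{-p}\le\delta$, the first bound follows.

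For the second, let $a(s)=\nabla f(x(ts))$, and let $\mathcal Ia$ interpolate its values at the nodes. Interpolation fixes polynomials of degree less than $p$, so (9) gives $\|a-\mathcal Ia\|_{L^2[0,1]}\le2R$.

The true positions $x(tc_j)$ therefore satisfy the fixed-point equations with error at most $2t^2R$. They lie within $4t^2R$ of the fixed point $X$. Hence $\|a-\mathcal I[\nabla f(X)]\|_{L^2[0,1]}\le3R$, and the output error is at most $3(t+t^2)R\le R$.

The last assertion follows from Theorem 3.1. $\square$

*Proof of Theorem 1.6.* Apply Lemma 2.2 and rescale. Then $\sqrt{M_2}=1/(2D)$ and the time horizon is $2D$. Divide it into $k=\lceil2D/h\rceil$ steps of equal length $t$, and apply $\widehat\Psi_t$ on each. This uses $O(Dp^{3.5})$ gradients.

Suppose two inputs differ by $(\Delta x,\Delta v)$. By induction over the updates, their nodes differ by at most $2(|\Delta x|+t|\Delta v|)$. Substituting in step 3 shows that $\widehat\Psi_t$ is $(1+5t\sqrt{M_2})$-Lipschitz in the norm $\sqrt{M_2}|x|+|v|$.

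The final error is thus at most $e^5$ times the sum of the local errors at the $k$ exact states. Each exact state has law $\mu$. By Lemma 4.1, the expected error is $O(kd\sqrt\delta)=O(dD\delta^{1/3})$. $\square$

### 4.3 Contraction

By Remark 1.7, the solver may be inaccurate during a cold start. We do not need accuracy there, because the numerical method itself contracts.

**Lemma 4.2.** *Suppose $\nabla^2f\succeq m_2I$ with $m_2>0$, and let $\theta=m_2h^2/16$. For all $x,x',v$, the position components of $\Psi_h(x,v)$ and $\Psi_h(x',v)$ are at distance at most $(1-\theta)|x-x'|$.*

*Proof.* Let $X,X'$ be the two fixed points. Put
$$u=x-x',\qquad u_j=X_j-X'_j,\qquad Y_j=\nabla f(X_j)-\nabla f(X_j').$$
Co-coercivity and strong convexity give
$$\langle u_j,Y_j\rangle\ge|Y_j|^2,\qquad\langle u_j,Y_j\rangle\ge m_2|u_j|^2.$$
By (9), $|u_j-u|\le h^2|Y|_\gamma\le h^2\max_i|u_i|$. It follows that $|u_j|\ge|u|/2$.

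The outputs differ by $u^+=u-h^2\sum_j\gamma_j'Y_j$, where $\gamma_j'=\gamma_j(1-c_j)$ and $\sum_j\gamma_j'=1/2$. Let $E=\sum_j\gamma_j'\langle u_j,Y_j\rangle$. Expanding the square and replacing $u$ by $u_j$ in the cross term gives
$$|u^+|^2\le|u|^2-2h^2E+3h^4|Y|_\gamma^2.$$

The largest zero of the $p$-th Legendre polynomial is at most $\cos\frac\pi{2p+1}$ [Sze75, Theorem 6.21.2]. So $1-c_j\ge(2p+1)^{-2}$, and $|Y|_\gamma^2\le(2p+1)^2E$. By (3), $3h^2(2p+1)^2\le1$. Therefore
$$|u^+|^2\le|u|^2-h^2E\le(1-m_2h^2/8)|u|^2.\qquad\square$$

## 5 Mixing Bound for HMC with Small Displacements

Assume $\nabla^2f\succeq-m_-I$ with $0\le m_-\le1$. Assume also the Poincaré inequality $\operatorname{Var}_\pi g\le C_P\|\nabla g\|^2$, with $C_P\ge1$. Put
$$b=1+m_-C_P,\qquad T=\sqrt{C_P/b}\ge1/\sqrt2.$$

The *ideal process* is Algorithm 1 with two changes. Step (b) uses the exact flow. Step (a) is passed through the Metropolis filter for $\mu$, and we call the resulting reversible kernel $Q$. Every operation of the ideal process preserves $\mu$. Let $P$ be the Markov operator of its position from one refreshment to the next.

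**Lemma 5.1.** *Suppose $\sigma\le1$ and $\lambda\sigma^2(T+1/T)\le1$. Then every $g\in L^2(\pi)$ with mean zero satisfies*
$$\|Pg\|^2\le\Big(1-\frac1{5b}\Big)\|g\|^2.$$

*Proof.* **Dissipation.** The generator $\mathcal L$ of the flow is skew-adjoint on $L^2(\mu)$. The operator $S=\lambda(I-Q)$ is bounded and positive semidefinite.

Let $G(z)$ be the expected value of $g$ at the next refreshment, starting from $z$ just before step (b). Conditioning on the first time and the first coin gives
$$G=(\lambda+1/T-\mathcal L)^{-1}(g/T+\lambda QG),$$
or equivalently
$$\mathcal LG=(G-g)/T+SG.\tag{10}$$
Since $Pg=\mathbf E_vQG$, we have $\|Pg\|\le\|G\|$. Pairing (10) with $G$ gives $\langle g-G,G\rangle=T\langle G,SG\rangle$. Hence
$$\|g\|^2-\|Pg\|^2\ge\mathcal E:=\|g-G\|^2+T\langle G,SG\rangle.\tag{11}$$

**A test function.** For $u\in C_c^\infty(\mathbb R^d)$, let $\varphi=\nabla_x^*\nabla u$ and $\zeta=v\cdot\nabla u$. The Poincaré inequality and (4) give
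$$\|\zeta\|^2=\|\nabla u\|^2\le C_P\|\varphi\|^2,\qquad\|\nabla^2u\|^2\le b\|\varphi\|^2.$$
Moreover, $\mathcal L\zeta=(v^\top\nabla^2u\,v-\Delta u)-\varphi$. Thus $\mathbf E_v\mathcal L\zeta=-\varphi$ and
$$\|\mathcal L\zeta\|^2=2\|\nabla^2u\|^2+\|\varphi\|^2\le3b\|\varphi\|^2.$$

Write $\mu(z)$ for the density. Since $\nabla^2f\succeq-I$, for $|y|\le1$ and $s\in[0,1]$ we have $\min\{\mu(z),\mu(z+y)\}\le2\mu(z+sy)$. With $y$ uniform in the ball of radius $\sigma$, integration along segments gives
$$\langle\zeta,(I-Q)\zeta\rangle=\frac12\mathbf E_y\!\int(\zeta(z+y)-\zeta(z))^2\min\{\mu(z),\mu(z+y)\}\,dz\le\sigma^2\|\nabla\zeta\|^2.$$
Here $\|\nabla\zeta\|^2=\|\nabla^2u\|^2+\|\nabla u\|^2\le b(1+T^2)\|\varphi\|^2$. By the hypothesis on $\sigma$, it follows that $\langle\zeta,S\zeta\rangle/T\le b\|\varphi\|^2$.

**Conclusion.** Skew-adjointness and (10) give
$$\langle g,\varphi\rangle=-\langle g,\mathcal L\zeta\rangle=-\langle g-G,\mathcal L\zeta+\zeta/T\rangle+\langle SG,\zeta\rangle.$$
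Since $\langle\mathcal L\zeta,\zeta\rangle=0$, Cauchy–Schwarz yields
$$\langle g,\varphi\rangle^2\le\mathcal E\Big(\|\mathcal L\zeta\|^2+\frac{\|\zeta\|^2}{T^2}+\frac{\langle\zeta,S\zeta\rangle}T\Big)\le5b\,\mathcal E\,\|\varphi\|^2.$$

The functions $\varphi$ are dense among the mean-zero functions of $L^2(\pi)$. Indeed, a function $g_0$ orthogonal to all of them solves $\nabla_x^*\nabla g_0=0$ weakly, and lies in $H^1_{\rm loc}$ by elliptic regularity. Testing against $\chi^2g_0$ for a cutoff $\chi$ gives $\|\chi\nabla g_0\|\le2\|g_0\nabla\chi\|$. Letting the cutoff expand shows that $g_0$ is constant.

Thus $\|g\|^2\le5b\,\mathcal E$, and (11) finishes the proof. $\square$

## 6 Sampling

We return to general $\omega$ in the statements. Below, $c>0$ is a sufficiently small absolute constant.

We use two elementary bounds. Uniform measures on balls of radius $\sigma$ in dimension at most $2d$, with centers $z$ and $z'$, are at total variation distance at most
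$$d\,|z-z'|/\sigma.\tag{12}$$
This holds because their intersection contains a ball of radius $\sigma-|z-z'|/2$ whenever that number is positive.

Next, translating a density $\nu$ by $y$ changes it by at most $\frac12|y|\int|\nabla\nu|$ in total variation. When $\omega=1$, $|y|\le\sigma$ and $\nu$ is $\pi$ or $\mu$, this is at most
$$\sigma\sqrt d.\tag{13}$$

### 6.1 Warm start

**Theorem 6.1.** *Suppose $\nabla^2f\succeq-m_-I$ with $0\le m_-\le M_2$, and $\pi$ satisfies a Poincaré inequality with constant $C_P\ge\omega^{-2}$. For $0<\epsilon<1$ and $\beta\ge1$, let*
$$\Theta=\omega\sqrt{C_P(1+m_-C_P)},\qquad\delta=c\Big(\frac\epsilon{\beta d^2\Theta^2}\Big)^5.$$
*If $f$ has bandwidth $\omega$ with error $\delta$, then from a $\beta$-warm start we can sample from $\pi$ within total variation distance $\epsilon$. The expected number of gradients is $O(\Theta\log^{5.5}(1/\delta))$.*

*Proof.* Rescale so that $\omega=1$; then $\Theta=bT$. Run Algorithm 1 with
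$$N=\lceil10bp\rceil,\qquad\lambda=p/h,\qquad\sigma=\delta^{1/4}.$$
The expected number of calls to Algorithm 2 is $N(1+\lambda T)=O(\Theta p^{3.5})$, which gives the stated cost.

**The ideal process.** We have $\lambda\sigma^2(T+1/T)=O(\Theta p^{2.5}\sqrt\delta)\le1$, so Lemma 5.1 applies. The same contraction holds for the adjoint of $P$. The initial relative density is within $\sqrt\beta$ of $1$ in $L^2(\pi)$. Hence the ideal output is within $\sqrt\beta\,e^{-p}\le\sqrt\beta\,\delta$ of $\pi$ in total variation.

**Coupling.** Give the algorithm and the ideal process the same times, coins and fresh velocities, and condition on the times and coins. At every stage the law of the ideal state is at most $\beta\mu$.

Suppose the two processes agree just before a step (b). Couple their next proposals in step (a) maximally. They agree again after that step unless one of the following happens.

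- The time $t$ exceeds $h$. Before conditioning, this has probability at most $e^{-\lambda h}\le\delta$ per step.
- The time is at most $h$, but the proposals differ. A common refreshment does not increase the distance between the states. By Lemma 4.1 and (12), this event has probability $O(\beta d^2\sqrt\delta/\sigma)$.
- The ideal process rejects its proposal. By (13), this has probability at most $\beta\sigma\sqrt d$.

At the very first step (a), only the third event can occur. Summing over steps and averaging over the conditioning, the coupling fails with probability
$$O(\beta d^2\Theta\,p^{3.5}\delta^{1/4})=O(\beta d^2\Theta\,\delta^{1/5}).$$
For small enough $c$, the total error is at most $\epsilon$. $\square$

### 6.2 Cold start

**Theorem 6.2.** *Suppose $\nabla^2f\succeq m_2I$ with $m_2>0$. For $0<\epsilon<1$, let*
$$\Theta=\frac\omega{\sqrt{m_2}},\qquad\delta=c\Big(\frac\epsilon{d^2\Theta^2}\Big)^5.$$
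*Suppose $f$ has bandwidth $\omega$ with error $\delta$. From any $x_0$ with $|\nabla f(x_0)|\le\sqrt{m_2d}$, we can sample from $\pi$ within total variation distance $\epsilon$ using $O(\Theta^2\log^6(1/\delta))$ gradients.*

*Proof.* Rescale so that $\omega=1$, and let $\theta$ be as in Lemma 4.2. Then $1/\theta=O(\Theta^2p^3)$ and $\delta\le\theta/2$.

Draw independent Gaussians $v_k$, and let $x_{k+1}$ be the position component of $\widehat\Psi_h(x_k,v_k)$. After $N=\lceil2p/\theta\rceil$ steps, add a uniform point of the ball of radius $\sigma=\delta^{1/4}$ in $\mathbb R^d$ and return the result. This uses $O(\Theta^2p^6)$ gradients.

For the analysis, take $y_0\sim\pi$ and let $y_{k+1}$ be the position component of $\Phi_h(y_k,v_k)$. Then $(y_k,v_k)\sim\mu$ for every $k$. Let $\Delta_k=\mathbf E|x_k-y_k|$. Strong convexity gives $\Delta_0\le2\sqrt{d/m_2}$.

Compare in turn $\widehat\Psi_h(x_k,v_k)$, $\Psi_h(x_k,v_k)$, $\Psi_h(y_k,v_k)$ and $\Phi_h(y_k,v_k)$. Lemmas 4.1 and 4.2 give
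$$\Delta_{k+1}\le\delta(\Delta_k+2\sqrt d)+(1-\theta)\Delta_k+\mathbf E_\mu R\le(1-\theta/2)\Delta_k+O(d\sqrt\delta).$$
The degree bound is used only at the stationary points $(y_k,v_k)$.

It follows that $\Delta_N=O(d\sqrt\delta/\theta)$. By (12) and (13), the output is within
$$d\Delta_N/\sigma+\sigma\sqrt d=O(d^2\Theta^2p^3\delta^{1/4})\le\epsilon$$
of $\pi$ in total variation. $\square$

*Proof of Theorem 1.3.* By Lemma 2.2 we may take $\omega=2D\sqrt{M_2}$. Strong convexity allows $m_-=0$ and $C_P=1/m_2$. Thus $\Theta=2D\sqrt\kappa$ in both theorems. $\square$

## References

- [ABF+23] V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, Y. Yoshida. Low degree testing over the reals. SODA, 2023.
- [BS17] N. Bou-Rabee, J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 2017.
- [CCLZ26a] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
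- [CCLZ26b] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint, 2026.
- [CdL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- [CG23] Y. Chen, K. Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? Preprint, 2023.
- [Cro07] M. Crouzeix. Numerical range and functional calculus in Hilbert space. *J. Funct. Anal.*, 2007.
- [CV19] Z. Chen, S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. RANDOM, 2019.
- [DMS15] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. AMS*, 2015.
- [GYH+26] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
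- [LSV18] Y. T. Lee, Z. Song, S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv, 2018.
- [LW22] J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 2022.
- [OAI26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, September 2026.
- [RS96] R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
- [Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- [Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZAC26] M. S. Zhang, J. M. Altschuler, S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
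- [ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## Appendix A. Bandwidth of Some Functions

### A.1 Cauchy estimates in a seminorm

**Lemma A.1.** *Suppose (2) holds, and let $D=\lceil\log(e+M/(\delta\sqrt{M_2}))\rceil$. Then $f$ has bandwidth $O(D\sqrt{M_2}+D^{3/2}w)$ with error $\delta$.*

*Proof.* Let $q_{x,v}$ be the Taylor polynomial of degree $D$ of $t\mapsto\nabla f(x+tv)$. By (2), its error is at most $M(|t|\,\|v\|_*)^{D+1}$.

A seminorm with Gaussian mean $w$ is $\sqrt{\pi/2}\,w$-Lipschitz. Gaussian concentration therefore bounds the $L^{2D+2}$ norm of $\|v\|_*$ by $C\sqrt D\,w$, for an absolute constant $C$.

Replace $M_2$ by the larger upper bound $M_2'=\max\{M_2,e^2C^2Dw^2\}$. For $|t|\le1/\sqrt{M_2'}$, the Taylor error has $L^2$ norm at most $Me^{-D}\le\delta\sqrt{M_2'}$. Now apply Lemma 2.2. $\square$

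This bandwidth grows only polylogarithmically in $1/\delta$. The requirements on $\delta$ in Theorems 6.1 and 6.2 can therefore be met with $\log(1/\delta)$ logarithmic in the parameters. Corollary 1.4 follows.

### A.2 Functions of linear forms

Consider the functions of Theorem 1.1, with $|\phi_i^{(j+1)}|\le M_0\,j!\,r^{-j}$. The triangle inequality gives (2) with
$$\|v\|_*=\frac{\|Av\|_\infty}r,\qquad M=M_0\sum_i|a_i|,\qquad w\le\frac{\max_i|a_i|\sqrt{2\log2n}}r.$$
Thus $\tau$ is replaced by the largest diagonal entry of $AA^\top$.

*Proof of Corollary 1.5.* With $k$ classes and parameter $x=(x_1,\dots,x_k)$, the non-quadratic part of $f$ is $\sum_i\log\sum_l\exp(a_i^\top x_l)$. If $|\operatorname{Im}z_l|\le1$ for all $l$, then
$$\Big|\sum_le^{z_l}\Big|\ge\cos(1)\sum_l|e^{z_l}|.$$
So the softmax vector is holomorphic on this region, with Euclidean norm at most $2$. Cauchy's inequality along complex lines gives (2) with $\|v\|_*=\max_{i,l}|a_i^\top v_l|$ and $M=2\sum_i|a_i|$.

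Take $M_2=m_2+\|A\|_{\rm op}^2$. Then $w\le\sqrt{2M_2\log(2nk)}$ and $M\le2n\sqrt{M_2}$, so Corollary 1.4 applies. The binary model is the same with one of the two scores fixed at zero. $\square$

### A.3 Spectral functions

Let $f(x)$ be a quadratic plus $\operatorname{tr}\phi(B_0+\sum_ix_iB_i)$, where the $B_i$ are symmetric $n\times n$ matrices. Suppose $\phi'$ is holomorphic near the strip $|\operatorname{Im}z|\le r$ and bounded by $M_0$ on it. Put $\|v\|_*=\|\sum_iv_iB_i\|_{\rm op}/r$.

For complex $t$ with $|t|\,\|v\|_*\le1$, the matrix at $x+tv$ has its numerical range in the strip. The operator norm of a holomorphic function of a matrix is at most $12$ times its supremum on the numerical range [Cro07]. Cauchy's inequality therefore gives (2) with $M=12M_0\sum_i\operatorname{tr}|B_i|$.

The bound for matrix Gaussian series [Tro15] gives
$$w\le r^{-1}\Big\|\sum_{i\ge1}B_i^2\Big\|_{\rm op}^{1/2}\sqrt{2\log2n}.$$
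So Lemma A.1 applies to these functions, which in general have no decomposition of the kind required in Theorem 1.1.

### A.4 Compositions

Bandwidth can also be bounded without using lines. Call a map $G$ *$(a,s)$-regular* if $|D^jG|_\otimes\le j!\,a\,s^{j-1}$ everywhere, for all $j\ge1$. If $\nabla f$ is $(a,s)$-regular, we may take $M_2=a$ and $F=\nabla f$, so $f$ has bandwidth $\max\{\sqrt a,s\}$ with error $0$.

An affine map with matrix $A$ is $(\|A\|_{\rm op},0)$-regular. A coordinatewise map is $(a,s)$-regular when each of its scalar functions is.

**Lemma A.2.** *If $G_1$ is $(a_1,s_1)$-regular and $G_2$ is $(a_2,s_2)$-regular, then $G_2\circ G_1$ is $(a_1a_2,\ s_1+a_1s_2)$-regular.*

*Proof.* The quantity $|D^jG|_\otimes$ is the operator norm of $D^jG$ as a linear map on the $j$-th Euclidean tensor power. Such norms multiply under tensor products. By Faà di Bruno's formula, the derivatives of $G_2\circ G_1$ are bounded by the derivatives at $0$ of the composition of the scalar majorants $a_it/(1-s_it)$. That composition is $a_1a_2t/(1-(s_1+a_1s_2)t)$. $\square$

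For example, suppose $\nabla f$ is the identity plus the output of a $\tanh$ network of depth $k$ whose weight matrices have norm at most $1$. Then $f$ has bandwidth $O(k)$, whatever the width of the network.
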